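\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\lab}{\textsc{label}}
\newcommand{\seed}{\textsc{seed}}
\newcommand{\eq}{\textsc{equiv}}
\newcommand{\nil}{\textsc{nil}}
\newcommand{\dotp}[1]{\langle #1\rangle}
\newcommand{\LPN}{\operatorname{LPN}}
\newcommand{\Enc}{\operatorname{Enc}}
\newcommand{\Pack}{\operatorname{Pack}}
\newcommand{\SeedLearn}{\operatorname{SeedLearn}}
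\newcommand{\dig}{\operatorname{dig}}
\newcommand{\pow}{\operatorname{pow}}
\newcommand{\view}{\operatorname{view}}

\title{Hardness of Learning Linear Classifiers\\ with Label and Equivalence Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computational cost of exactly learning a linear classifier on a known set of $n$ points in $\R^m$. The Halving algorithm solves this problem with $\scO(m\log n)$ equivalence queries, however small the margin is, but it takes time $n^{\scO(m)}$. Cutting-plane methods run in polynomial time, but their number of queries depends on the margin. We show that no algorithm has both advantages. Assume that learning parity with noise (LPN) is hard over large prime fields. Then, for every $\eps>0$, every polynomial-time learner needs $n^{1-\eps}$ equivalence queries already in dimension $m\le n^{\eps}$, even if it may propose arbitrary labelings. Thus an efficient learner does little better than correcting the points one at a time. Under a subexponential version of the assumption the dimension can be polylogarithmic in $n$. The same lower bound holds for the number of mistakes in transductive online learning. We also determine how much label queries help: given $n^{1-\beta}$ of them, $n^{\beta-\eps}$ equivalence queries are necessary and $\scO(mn^{\beta})$ are sufficient. In contrast, $\scO(m\log n)$ \emph{seed} queries suffice in polynomial time, with no margin assumption.
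\end{abstract}

\section{Introduction}
\label{sec:intro}
This work concerns exact learning of linear classifiers in the transductive setting. The learner receives a set $X$ of $n$ points in $\R^m$ and must recover an unknown linearly separable labeling $h:X\to\{+1,-1\}$. Queries $\lab(x)$, which reveal $h(x)$, are too weak for this task: if the points are in convex position, one may have to query all of them. The classical remedy is the \emph{equivalence} query of \citet{Angluin88}. In a query $\eq(g)$ the learner proposes a labeling $g$ of $X$, and receives a point on which $g$ is wrong, if there is one. Since $X$ has $n^{\scO(m)}$ separable labelings, the Halving algorithm \citep{Littlestone88}, which proposes the majority vote of the labelings still consistent with the answers, needs only $\scO(m\log n)$ \eq\ queries.

Halving enumerates those labelings, and so it is not efficient. The efficient alternatives are cutting-plane methods, which use $\poly(m)\log\frac1\gamma$ queries when the margin is $\gamma$ \citep{MT94}. \citet{BCLPT22} start from the lack of an efficient implementation of Halving. They obtain polynomial-time algorithms under a weaker notion of margin, by combining \lab\ queries with \emph{seed} queries, a variant of \eq\ in which $\seed(U,i)$ asks for a point of class $i$ in a chosen set $U\subseteq X$. Their bounds still grow with $\log\frac1\gamma$, which is not bounded by any function of $n$ and $m$.

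There are reasons to hope that the margin is an artifact of these methods. It has been eliminated from the number of membership queries needed to label $X$ \citep{HKLM20}, from the arithmetic complexity of PAC learning halfspaces \citep{DTK23}, and recently from that of linear programming \citep{OpenAI26}. Moreover, the usual way of proving that a class is hard to learn with arbitrary hypotheses is to show that it is hard to PAC learn, and for halfspaces that is false. We therefore ask:
\begin{quote}
Is there a polynomial-time algorithm that, like Halving, learns every linear classifier on every set of $n$ points in $\R^m$ with $\poly(m,\log n)$ equivalence queries?
\end{quote}
We answer in the negative, under a standard cryptographic assumption: the hardness of learning parity with noise (LPN) over large prime fields, stated in Section~\ref{sub:prelim}. Note that $n$ queries always suffice, as one can correct one point per query. This trivial bound turns out to be nearly optimal.
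\begin{theorem}\label{thm:main}
Suppose the LPN assumption holds, and let $\eps\in(0,1)$. No randomized polynomial-time algorithm learns, with probability at least $\frac12$, every linear classifier on every set of $n$ points in dimension $m\le n^{\eps}$ using at most $n^{1-\eps}$ \eq\ queries.
\end{theorem}
On the same instances Halving uses $\scO(n^{\eps}\log n)$ queries. The learner of Theorem~\ref{thm:main} may propose labelings that are not separable, and may spend time polynomial in the bit size of the whole of $X$.

Theorem~\ref{thm:main} follows from the case $\beta=1$ of a more general result, which also accounts for \lab\ queries and for the margin. We regard $X$ as an ordered list, and we call the \eq\ oracle \emph{ordered} if it always returns the first misclassified point.
\begin{theorem}\label{thm:tradeoff}
Suppose the LPN assumption holds, and let $0<\eps<\beta\le1$. For infinitely many $n$ there is a distribution of instances $(X,h)$ with $n$ points, dimension $m\le n^{\eps}$, integer coordinates of absolute value at most $2^{n^{\beta}}$, and margin at least $2^{-n^{\beta}}$, with the following property. Against the ordered oracle, every randomized polynomial-time algorithm that makes at most $n^{1-\beta}$ \lab\ queries and at most $n^{\beta-\eps}$ \eq\ queries returns $h$ with probability $o(1)$.
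\end{theorem}
So the factor $\log\frac1\gamma$ paid by cutting planes is necessary for every efficient algorithm, up to a factor $n^{\eps}$, over the whole range $\log\frac1\gamma=n^{\beta}$ with $0<\beta\le 1$. A stronger assumption gives a much wider gap.
\begin{theorem}\label{thm:polylog}
Suppose the subexponential LPN assumption holds. Then Theorems~\ref{thm:main} and~\ref{thm:tradeoff} hold in dimension $m\le(\log n)^{C}$, where $C$ depends only on $\eps$ and on the constant in the assumption.
\end{theorem}
Here Halving needs polylogarithmically many queries, while efficient learners need $n^{1-\eps}$. Because the oracle is ordered, the bounds carry over to \emph{transductive online learning} \citep{BKM97}. In that model the learner sees the whole sequence $x_1,\dots,x_n$ in advance, predicts the labels in that order, and is told each label after predicting it.
\begin{corollary}\label{cor:online}
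Suppose the LPN assumption holds, and let $\eps\in(0,1)$. For infinitely many $n$ there is a distribution of linearly separable sequences of $n$ points in dimension $m\le n^{\eps}$ on which every polynomial-time transductive online learner makes at least $n^{1-\eps}$ mistakes with probability $1-o(1)$. Under the subexponential assumption one can take $m=\poly(\log n)$.
\end{corollary}

The proof starts from the fact that one weight vector can store many classifiers $w^1,\dots,w^B$ at widely separated scales. A point can be labeled by $w^u$, provided it cancels the contribution of the larger scales $w^1,\dots,w^{u-1}$. If that contribution were written in the coordinates of the point, the learner could read the earlier classifiers off the input. We therefore encrypt it, and we put the key among the weights. This calls for a cipher whose decryption is an exact inner product \emph{over the integers}, and whose messages have many more bits than the key has coordinates. Building such a cipher is our main technical step. The keys cost new dimensions, but they can in turn be stored at separate scales. Each level of the resulting recursion multiplies the number of hidden classifiers by $B$, while the dimension grows only additively.

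Finally, we give two upper bounds. They follow from standard sampling arguments, and we include them because they locate the hardness precisely.
\begin{theorem}\label{thm:upper}
The following can be done in polynomial time, with no assumption on the margin.
\begin{enumerate}
\item[(a)] Any $k$-class classifier with pairwise linearly separable classes can be learned with $\scO(k^2m\log n)$ \seed\ queries in expectation.
\item[(b)] For every $Q\le n$, any linear classifier can be learned with $Q$ \lab\ queries and at most $1+\frac{(m+1)n}{Q+1}$ \eq\ queries in expectation.
\end{enumerate}
\end{theorem}
By (b), the tradeoff of Theorem~\ref{thm:tradeoff} is tight up to $n^{\scO(\eps)}$. In particular, efficient learners with both \lab\ and \eq\ need $n^{1/2\pm\scO(\eps)}$ queries in total. By (a), the Halving bound can be matched efficiently with \seed. The freedom to choose the set $U$, which Halving never uses, is thus what makes efficient learning possible.

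\subsection{Preliminaries and notation}\label{sub:prelim}
The input is a list $X$ of $n$ distinct points of $\Q^m$, written in binary. Polynomial time means polynomial in the length of this input, in the bit model. The target is a map $h:X\to[k]$ with classes $C_i=h^{-1}(i)$; for $k=2$ we use the labels $\pm1$. The query $\lab(x)$ returns $h(x)$ for $x\in X$. For any labeling $g$ of $X$, the query $\eq(g)$ returns some $x\in X$ with $g(x)\ne h(x)$. The query $\seed(U,i)$ returns some $x\in U\cap C_i$. Both return \nil\ when there is no such point. In the lower bounds $h(x)$ is the sign of $\dotp{w,x}$, and the margin is $\min_{x}|\dotp{w,x}|/(\|w\|_2\max_x\|x\|_2)$.

Two distributions are \emph{$(S,\eta)$-indistinguishable} if the acceptance probabilities of any Boolean circuit of size at most $S$ differ on them by at most $\eta$. We may let circuits draw additional inputs from any fixed distribution, since the best outcome can be hard-wired.

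\begin{definition}\label{def:lpn}
Let $q$ be a prime and let $s\in\F_q^{\ell}$ be uniform. An LPN sample with noise rate $\nu$ is a pair $(a,\dotp{a,s}+e)$, where $a\in\F_q^{\ell}$ is uniform, and $e$ is uniform in $\F_q$ with probability $\nu$ and zero otherwise. We say $\LPN(\ell,\nu)$ is \emph{$\tau$-hard} if the following holds for every integer $i\ge1$ with $\ell^i\le\tau$, every prime $q$ with $\ell^i$ bits, and every $K\le\tau$: a list of $K$ independent samples with the same secret $s$ is $(\tau,1/\tau)$-indistinguishable from uniform.
\end{definition}
The \emph{LPN assumption} says that $\LPN(\ell,\frac12)$ is $\ell^{\omega(1)}$-hard. The \emph{subexponential LPN assumption} says that, for some $\delta\in(0,1)$, $\LPN(\ell,\ell^{-\delta})$ is $2^{\ell^{\delta}}$-hard for all large $\ell$.

\medskip\noindent\textbf{Remarks.} LPN over $\F_q$ is the problem of decoding a random linear code. Its hardness over large fields is widely used in cryptography \citep{IPS09,AAB17,JLS22}. Our first assumption follows from that of \citet{JLS22}, taken against circuits: theirs has the lower noise rate $\ell^{-\delta}$, and noise can always be added. The subexponential assumption allows the number of samples and the bit length of $q$, as well as the circuit size, to be subexponential in $\ell$.

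Some complexity assumption is unavoidable. If $\mathrm{P}=\mathrm{NP}$, then consistent labelings can be counted approximately in polynomial time \citep{Stockmeyer83}, and this suffices to match Halving up to a constant factor. Long coordinates are unavoidable as well, by the cutting-plane bound.

\section{Related work}\label{sec:related}
For equivalence queries, the polynomial-time upper bounds we know of depend on the margin or on the bit length of the points \citep{MT94,BCLPT22}. Other queries do better. \citet{HKLM20} label $X$ with $\tilde\scO(m\log n)$ membership queries placed anywhere in $\R^m$. \citet{KMT24} give a polynomial-time algorithm that uses $\tilde\scO(m^3\log n)$ yes/no region queries, and the dependence on $m$ becomes quadratic if counterexamples are returned. Seed queries are the class-conditional queries of \citet{BH12}. Theorem~\ref{thm:upper} combines their use of such queries to correct a hypothesis on a sample with the leave-one-out bound for support vectors \citep{Vapnik98}; see also \citet{Clarkson95}.

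It is known that particular ways of implementing Halving lead to hard subproblems, see \citet{GSS13}, but this says nothing about other algorithms. The cryptographic lower bounds of \citet{KV94} and \citet{AK95} apply to all algorithms, but they concern classes that are hard to PAC learn.

The closest predecessor of our work is \citet{Blum94}. From any one-way function, Blum builds a class that is efficiently PAC learnable and has no efficient mistake-bounded learner; see also \citet{Bun20}. In that class, later examples give away the labels of earlier ones but not conversely, and the secrets are arranged in a tree. We borrow both ideas. However, Blum's concepts are designed for the separation and evaluate a cryptographic function, and the learner does not see the examples in advance. Our concepts compute a single inner product, and all examples are public from the start.

Another line of work treats the concept class as a black box, accessed through an empirical risk minimization (ERM) oracle \citep{KK05,CS11,AHR25}. For transductive online learning, \citet{Wu26} gives classes on which Halving makes $\scO(\log^2n)$ mistakes, while learners with polynomially many oracle calls make $\exp(\Omega(\log n/\log\log n))$. Such bounds are unconditional, but they do not apply to a specific class whose structure the learner can exploit. With an ERM oracle for arbitrary labels, $\scO(\sqrt{nm\log n})$ mistakes are achievable for halfspaces \citep{CS11}. This is consistent with Corollary~\ref{cor:online}, since that oracle solves an NP-hard problem.

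Encrypting with LPN over a field, so that decryption is linear over that field, is standard \citep{AAB17}. The digit decomposition in Section~\ref{sub:cipher} comes from homomorphic encryption \citep{BGV12}. What we add is a recursion on the carries that removes the modular reduction.

\section{Upper Bounds}\label{sec:ub}
This section proves Theorem~\ref{thm:upper}. Let $S\subseteq X$ be a set whose labels are known. For $i<j$, let $f^S_{ij}(x)=\dotp{w,x}+b$ be the affine function that minimizes $\|w\|_2^2+b^2$ subject to being at least $1$ on $S\cap C_i$ and at most $-1$ on $S\cap C_j$. This strictly convex quadratic program is feasible, and can be solved in polynomial time \citep{KTK80}. Let $f^S_{ji}=-f^S_{ij}$ and
\[
\widehat C_i(S)=\{x\in X: f^S_{ij}(x)\ge1\text{ for all }j\ne i\}.
\]
These sets are disjoint. We say that $S$ \emph{misses} a point $x\in C_i$ if $x\notin\widehat C_i(S)$.
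\begin{lemma}\label{lem:loo}
Let $S$ be a uniformly random subset of $X$ of size $s<n$, and let $x$ be uniform in $X\setminus S$. Then $S$ misses $x$ with probability at most $\binom k2\frac{m+1}{s+1}$.
\end{lemma}
\begin{proof}
Condition on $S'=S\cup\{x\}$, so that $x$ is uniform in $S'$. Fix $i<j$. By the optimality conditions and Carath\'eodory's theorem, the optimum for $S'$ is a nonnegative combination of the normals of at most $m+1$ tight constraints. If $x$ is not one of the corresponding points, the same combination certifies optimality for $S$, and so $f^S_{ij}=f^{S'}_{ij}$. If this holds for all pairs, then $S$ does not miss $x$.
\end{proof}

\begin{algorithm2e}[h!]
\caption{$\SeedLearn(X,k)$}
\DontPrintSemicolon
\SetAlgoVlined
$S\leftarrow\emptyset$\;
\While{$S\ne X$}{
  draw a uniformly random $U\subseteq X\setminus S$ of size $\min(|S|+1,\,n-|S|)$\;
  \For{$i\in[k]$}{
    $W\leftarrow U\setminus\widehat C_i(S)$\;
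    \lWhile{$\seed(W,i)$ returns a point $x$}{give $x$ label $i$ and remove it from $W$}
  }
  give each remaining $x\in U$ the label $i$ for which $x\in\widehat C_i(S)$\;
  $S\leftarrow S\cup U$\;
}
\end{algorithm2e}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For (a), run $\SeedLearn$. In each round the \seed\ queries return exactly the points of $U$ missed by $S$, so all labels are correct. By Lemma~\ref{lem:loo}, a round makes at most $k+\binom k2(m+1)$ queries in expectation. There are $\lceil\log_2(n+1)\rceil$ rounds.

For (b), query the labels of a random set $S$ of $Q$ points. Propose a labeling that agrees with the sets $\widehat C_i(S)$, and correct it at each counterexample. Every counterexample is a new missed point, and by Lemma~\ref{lem:loo} the expected number of missed points is at most $\frac{(m+1)(n-Q)}{Q+1}$.
\end{proof}

\section{Lower Bounds}\label{sec:lb}
This section proves Theorems~\ref{thm:main}--\ref{thm:polylog} and Corollary~\ref{cor:online}. The construction has two steps, given in the next two subsections. Throughout, $\ell$ is sufficiently large, $\LPN(\ell,\nu)$ is $\tau$-hard, and $n\le\tau$ is the final number of points. We write $\poly(n)$ for polynomials whose degree and coefficients are absolute constants.

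\subsection{The First Step: Decrypting with an Inner Product}\label{sub:cipher}
\begin{definition}
A \emph{linear cipher} of dimension $\lambda$ consists of a distribution of keys $r\in\Z^{\lambda}$ and a randomized map $\Enc_r$ from a set of integer messages to $\Z^{\lambda}$. The \emph{error} of a ciphertext $y=\Enc_r(\mu)$ is the integer $\dotp{y,r}-\mu$. The cipher is:
\begin{itemize}
\item \emph{$\rho$-exact} if, for every key and message, the error is zero with probability at least $\rho$;
\item \emph{one-sided} if the error is never negative;
\item \emph{$(S,\eta)$-secure} if there is a distribution of \emph{dummy} ciphertexts such that, for any list of $K\le n$ messages, their independent encryptions under one random key are $(S,\eta)$-indistinguishable from $K$ independent dummies.
\end{itemize}
\end{definition}
In the security condition, the distinguisher is not told which ciphertexts have error zero. Fix an integer $D\ge1$ such that
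\begin{equation}\label{eq:D}
D\le\ell,\qquad \ell^D\le n,\qquad (1-\nu)^D\ge1/\ell,
\end{equation}
and let $M=2^{\ell^D-2}$. We want to encrypt messages of about $\ell^D$ bits, with $\lambda$ and $1/\rho$ bounded by a power of $\ell$ that does not depend on $D$.

An LPN sample hides a message modulo $q$. To recover the message over the integers one also needs the \emph{carry}, that is, the multiple of $q$ lost in the reduction. We cannot publish the carry, as it leaks the secret, and it is too long to guess. However, we can make it shorter than the message by a factor of about $\ell$. We then encrypt it under a smaller prime and an independent secret, and repeat. After $D$ layers the carry is short enough to guess.

For $i\in[D]$ fix a prime $q_i$ with $2^{\ell^i-1}\le q_i<2^{\ell^i}$, and identify $\F_{q_i}$ with $\{0,\dots,q_i-1\}$. Let $g_i=2^{\lceil\ell^{i-1}/2\rceil}$. Since $g_i^{2\ell}>q_i$, every element of $\F_{q_i}$ can be written with $2\ell$ digits in base $g_i$. For $a,s\in\F_{q_i}^{\ell}$ we define two integer vectors with $2\ell^2$ entries, indexed by $j\in[\ell]$ and $0\le u<2\ell$. The $(j,u)$ entry of $\dig_i(a)$ is the $u$-th digit of the $j$-th coordinate of $a$. The $(j,u)$ entry of $\pow_i(s)$ is $g_i^u$ times the $j$-th coordinate of $s$, reduced modulo $q_i$. Then
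\begin{equation}\label{eq:gadget}
\dotp{\dig_i(a),\pow_i(s)}\equiv\dotp{a,s}\pmod{q_i},
\qquad
0\le\dotp{\dig_i(a),\pow_i(s)}\le2\ell^2(g_i-1)q_i .
\end{equation}
The key is $r=(1,\pow_1(s_1),\dots,\pow_D(s_D))$, where the $s_i\in\F_{q_i}^{\ell}$ are independent and uniform. For $0\le i\le D$ let $P_i=q_{i+1}\cdots q_D$, so that $P_D=1$.

\begin{algorithm2e}[h!]
\caption{$\Enc_r(\mu)$, for $0\le\mu<2M$}
\DontPrintSemicolon
\SetAlgoVlined
$\kappa_D\leftarrow\mu$\;
\For{$i\leftarrow D,\dots,1$}{
  draw $a_i\in\F_{q_i}^{\ell}$ and $e_i\in\F_{q_i}$ as in Definition~\ref{def:lpn}\;
  write $\kappa_i+\dotp{\dig_i(a_i),\pow_i(s_i)}=\kappa_{i-1}q_i+v_i$ with $0\le v_i<q_i$\;
  $b_i\leftarrow(v_i+e_i)\bmod q_i$\;
}
draw $\tilde\kappa$ uniformly from $\{0,\dots,2\ell^2\}$\;
\Return{$\big(P_0\tilde\kappa+\sum_{i}P_ib_i,\ -P_1\dig_1(a_1),\ \dots,\ -P_D\dig_D(a_D)\big)$}
\end{algorithm2e}

\begin{lemma}\label{lem:cipher}
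This linear cipher has dimension at most $3\ell^3$. The entries of its keys and ciphertexts are at most $2^{\ell^D}$ and $2^{3\ell^D}$ in absolute value, respectively. It is $\frac{1}{3\ell^3}$-exact and $(\tau-\poly(n),\,D/\tau)$-secure.
\end{lemma}
\begin{proof}
The dimension is $1+2D\ell^2\le3\ell^3$, and the bound on the keys is clear. For the ciphertexts, we have $P_0\le2^{2\ell^D}$ and $\sum_iP_ib_i\le\sum_i(P_{i-1}-P_i)<P_0$. So every entry is at most $(2\ell^2+1)P_0\le2^{3\ell^D}$ in absolute value.

For exactness, we first bound the carries. We have $\kappa_D<2M\le q_D$. If $0\le\kappa_i<q_i$, then \eqref{eq:gadget} gives $0\le\kappa_{i-1}\le2\ell^2(g_i-1)$. For $i\ge2$ and large $\ell$ this is less than $2^{\ell^{i-1}-1}\le q_{i-1}$. For $i=1$ we have $g_1=2$, and so $0\le\kappa_0\le2\ell^2$. Now multiply the equation that defines $\kappa_{i-1}$ by $P_i$ and sum over $i$. Since $P_iq_i=P_{i-1}$, the intermediate carries cancel, leaving
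\[
\mu=P_0\kappa_0+\sum_{i=1}^DP_i\big(v_i-\dotp{\dig_i(a_i),\pow_i(s_i)}\big).
\]
Hence the error is zero whenever all $e_i$ vanish and $\tilde\kappa=\kappa_0$. This has probability at least $(1-\nu)^D/(2\ell^2+1)\ge\frac1{3\ell^3}$.

For security, note that a ciphertext is a fixed function of $\tilde\kappa$ and the pairs $(a_i,b_i)$. By \eqref{eq:gadget},
\[
b_i\equiv\dotp{a_i,s_i}+e_i+\kappa_i\pmod{q_i},
\]
and $\kappa_i$ depends only on $\mu$ and on the $a_j,s_j$ with $j>i$. Fix $K\le n$ messages. For $0\le i\le D$, let $G_i$ be the joint distribution of their ciphertexts when, in each of them, $b_1,\dots,b_i$ are replaced by independent uniform field elements. Then $G_0$ is the real distribution. The distribution $G_D$ consists of independent copies of a vector that does not depend on the message, which we take as the dummy.

Suppose we are given $K$ pairs over $\F_{q_i}$ that are either LPN samples or uniform. Draw $s_{i+1},\dots,s_D$, and run the layers $D,\dots,i+1$ on each message to obtain its $\kappa_i$. Use one given pair per message as $(a_i,b_i)$, after adding $\kappa_i$ to its second component modulo $q_i$. Draw the lower layers and $\tilde\kappa$ uniformly. The result has distribution $G_{i-1}$ in the first case and $G_i$ in the second, and it is computed by a circuit of size $\poly(n)$. So $G_{i-1}$ and $G_i$ are $(\tau-\poly(n),1/\tau)$-indistinguishable. Summing over $i$ concludes the proof.
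\end{proof}

A \lab\ query would reveal the sign of a decryption error, and thereby information on the carry. To prevent this we make all errors nonnegative, using a second ciphertext that adds a large penalty when the first one is wrong.
\begin{lemma}\label{lem:oneside}
There is a one-sided linear cipher of dimension $\ell^7$ for the messages $|\mu|<M$ whose keys and ciphertexts have entries at most $2^{12\ell^D}$ in absolute value. It is $\ell^{-7}$-exact and $(\tau-\poly(n),\eta)$-secure, where $\eta=2\ell/\tau+n2^{1-\ell}$.
\end{lemma}
\begin{proof}
Draw independent keys $r,r'$ of the cipher of Lemma~\ref{lem:cipher}. Both have first entry $1$. Let $\mathbf e$ be the first standard basis vector and let $H=2^{5\ell^D}$. To encrypt $\mu$, draw $\theta$ uniformly from $\{0,\dots,2M-1\}$ and compute
\[
y=\Enc_r(\mu+M)-M\mathbf e,
\qquad
z=\begin{cases}\Enc_{r'}(\theta)-\theta\mathbf e&\text{if }\dotp{y,r}=\mu,\\ \Enc_{r'}(0)-\theta\mathbf e&\text{otherwise.}\end{cases}
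\]
The new key is $(r,\,r'\otimes r')$ and the tentative ciphertext is $(y,\,H\,z\otimes z)$, both padded with zeros to length $\ell^7$. Their entries are at most $H\cdot2^{6\ell^D+2}\le2^{12\ell^D}$ in absolute value. The error is
\[
\big(\dotp{y,r}-\mu\big)+H\dotp{z,r'}^2 .
\]
It vanishes when both encryptions have error zero, which has probability at least $(3\ell^3)^{-2}\ge\ell^{-7}$.

The first term is at most $3\ell^3\,2^{4\ell^D+1}+M<H$ in absolute value. So the error can be negative only if $\dotp{y,r}\ne\mu$ and $\dotp{z,r'}=0$. This requires $\theta$ to equal $\dotp{\Enc_{r'}(0),r'}$, a number drawn independently of $\theta$, and hence has probability at most $\frac1{2M}\le2^{1-\ell}$. If the error is negative, we output $(M,0,\dots,0)$ instead, whose error is $M-\mu>0$. The cipher is now one-sided.

For security, fix $K\le n$ messages. First omit this last correction, which changes the joint distribution by at most $n2^{1-\ell}$ in total variation. Next condition on $r$ and on all the $y$ and $\theta$. The messages encrypted under $r'$ are then fixed, so by Lemma~\ref{lem:cipher} we can replace their encryptions by dummies at a cost of $D/\tau$. Now the vectors $z$ are independent of $r$ and of the vectors $y$. So we can also replace the encryptions under $r$ by dummies, at the same cost. What remains are independent, identically distributed vectors that do not depend on the messages.
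\end{proof}

\subsection{The Second Step: Packing Many Classifiers into One}\label{sub:pack}
Fix positive integers $p,c,N$. Let $B=\ell^p$, $T=B^c$ and $n=TN$, and for $0\le j\le c$ let
\[
m_j=3+jB\ell^7,\qquad L_j=\ell^{\,j(p+2)+1}.
\]
We assume that
\begin{equation}\label{eq:params}
\text{\eqref{eq:D} holds for all }D\le c(p+2),\qquad m_c<n,\qquad 4n^2\le2^{\ell}.
\end{equation}

An instance of level $j$ is a list of $B^j$ \emph{blocks} of $N$ points each, together with a weight vector. It is generated from a sequence $\sigma\in[N]^{B^j}$, and we call the $\sigma_t$-th point of block $t$ the \emph{needle} of that block. At level $0$ the points lie on a parabola and only the needle is negative. At level $j$ we concatenate $B$ instances of level $j-1$, using the cipher of Lemma~\ref{lem:oneside} with $D=j(p+2)$. From now on $\Enc$ denotes that cipher.

\begin{algorithm2e}[h!]
\caption{$\Pack(j,\sigma)$}
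\DontPrintSemicolon
\SetAlgoVlined
\lIf{$j=0$}{\Return{the points $(2i^2-1,\,-4i,\,2)$, $i\in[N]$, and $w=(1,\sigma,\sigma^2)$}}
split $\sigma$ into $B$ consecutive parts $\sigma^1,\dots,\sigma^B$ of equal length\;
$\Lambda\leftarrow2^{3L_{j-1}}$\;
\For{$u\leftarrow1,\dots,B$}{
  $(X^u,w^u)\leftarrow\Pack(j-1,\sigma^u)$\;
  draw a fresh key $r^u$\;
  \For{$x\in X^u$}{
    $\mu_x\leftarrow-\sum_{v<u}\Lambda^{u-1-v}\dotp{x,w^v}$\;
    $y_x\leftarrow\Enc_{r^u}(\mu_x)$\;
    $x'\leftarrow(x,0,\dots,0,\Lambda^{B-u+1}y_x,0,\dots,0)$, with $y_x$ in the $u$-th of $B$ slots of length $\ell^7$\;
  }
}
\Return{all points $x'$, in order, and $w=\big(\sum_{v=1}^B\Lambda^{B-v}w^v,\ r^1,\dots,r^B\big)$}
\end{algorithm2e}

\begin{lemma}\label{lem:pack}
For $0\le j\le c$, the output of $\Pack(j,\sigma)$ has the following properties.
\begin{enumerate}
\item[(a)] The points and $w$ lie in $\Z^{m_j}$ and have entries at most $2^{L_j}$ in absolute value. No point is orthogonal to $w$.
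\item[(b)] If $j\ge1$ and $x\in X^u$, then the label of $x'$ under $w$ equals the label of $x$ under $w^u$ when $y_x$ has error zero, and is positive otherwise.
\item[(c)] Every point other than a needle is positive. The number of negative needles stochastically dominates a binomial variable with parameters $B^j$ and $\ell^{-7j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $j$. At level $0$ the inner product of the $i$-th point with $w$ is $2(i-\sigma)^2-1$, and all entries are at most $4N^2\le2^{\ell}$ in absolute value.

Let $j\ge1$. For every point $x$ of any of the lists $X^u$ and every $v\in[B]$, induction and \eqref{eq:params} give
\begin{equation}\label{eq:small}
|\dotp{x,w^v}|\le m_{j-1}2^{2L_{j-1}}\le\Lambda/4 .
\end{equation}
Since $BL_{j-1}=\ell^{D-1}$, we have $\Lambda^B=2^{3\ell^{D-1}}\le M$. By \eqref{eq:small}, $|\mu_x|<\Lambda^B$, so $\mu_x$ is a valid message. All new entries are at most $\Lambda^B2^{12\ell^D}\le2^{13\ell^D}\le2^{L_j}$ in absolute value.

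Let $x\in X^u$, and let $\Delta\ge0$ be the error of $y_x$. The message $\mu_x$ cancels the terms with $v<u$:
\begin{align*}
\dotp{x',w}&=\sum_{v=1}^B\Lambda^{B-v}\dotp{x,w^v}+\Lambda^{B-u+1}(\mu_x+\Delta)\\
&=\Lambda^{B-u}\Big(\Lambda\Delta+\dotp{x,w^u}+\sum_{v>u}\Lambda^{u-v}\dotp{x,w^v}\Big).
\end{align*}
By \eqref{eq:small}, the last sum is at most $\frac{\Lambda}{4(\Lambda-1)}\le\frac12$ in absolute value, and $\dotp{x,w^u}$ is a nonzero integer of absolute value at most $\Lambda/4$. So the bracket has the sign of $\dotp{x,w^u}$ if $\Delta=0$, and is positive if $\Delta\ge1$. This proves (a), (b) and the first part of (c).

For the second part, carry out the recursion one level at a time, starting from level $0$. Given the lower levels and the keys of the current level, the encryptions of the current level are independent. By (b), each needle that is still negative remains so independently, with probability at least $\ell^{-7}$. Applying this at each of the $j$ levels gives the claim.
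\end{proof}

Next we show that the points, together with the labels of any initial segment of blocks, hide all later needles. For $t\in[B^j]$, let $\view^j_t(\sigma)$ consist of \emph{all} the points returned by $\Pack(j,\sigma)$ and of the labels of the points in blocks $1,\dots,t-1$.
\begin{lemma}\label{lem:hide}
If $\sigma,\bar\sigma\in[N]^T$ agree in their first $t-1$ entries, then $\view^c_t(\sigma)$ and $\view^c_t(\bar\sigma)$ are $(\tau-\poly(n),\,4T\eta)$-indistinguishable.
\end{lemma}
\begin{proof}
Let $Z=\poly(n)$ bound both the loss of circuit size in Lemma~\ref{lem:oneside} and the size of a circuit that carries out one level of $\Pack$ and computes the labels. We prove the statement at level $j$ with parameters $(\tau-(j+1)Z,\ \eta_j)$, where $\eta_0=0$ and $\eta_j=B\eta_{j-1}+2B\eta$. This suffices, as $\eta_c=2\eta(B+\dots+B^c)\le4T\eta$. At level $0$ we have $t=1$, and the view is a fixed list of points.

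Let $j\ge1$, and suppose block $t$ comes from block $t'$ of $X^u$. For $v>u$, the view contains no label of a point coming from $X^v$. By Lemma~\ref{lem:pack}(b), the key $r^v$ therefore affects the view only through the ciphertexts $y_x$ with $x\in X^v$. Once we condition on the outputs of the $B$ recursive calls, the messages of these ciphertexts are fixed and $r^v$ is still a fresh key. So we can replace them by dummies, one $v$ at a time, at a total cost of at most $B\eta$.

The modified view can be generated by a circuit of size $Z$ from the following independent pieces:
\begin{itemize}
\item the complete outputs $(X^v,w^v)$ for $v<u$;
\item $\view^{j-1}_{t'}(\sigma^u)$;
\item the lists $X^v=\view^{j-1}_1(\sigma^v)$ for $v>u$.
\end{itemize}
Indeed, the circuit draws $r^1,\dots,r^u$ itself. The messages of the points in $X^1,\dots,X^u$ involve only $w^1,\dots,w^{u-1}$, so the circuit can encrypt them and compute the errors. It obtains the required labels from Lemma~\ref{lem:pack}(b), and it draws dummies for the other points.

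Now change $\sigma$ to $\bar\sigma$, one piece at a time. The pieces with $v<u$ keep their distribution, since $\sigma^v=\bar\sigma^v$. Each of the other pieces costs at most $\eta_{j-1}$ by induction. Finally, replace the dummies by the real ciphertexts for $\bar\sigma$, at a cost of at most $B\eta$.
\end{proof}

\subsection{Wrap-Up}\label{sub:wrapup}
\begin{proof}[Proof of Theorems~\ref{thm:main}--\ref{thm:polylog}]
\textbf{Set-up.} Let $0<\eps<\beta\le1$ and $p=\lceil32/\eps\rceil$. Under the LPN assumption take $\nu=\frac12$ and $c=\lceil1/\eps\rceil$. Under the subexponential assumption take $\nu=\ell^{-\delta}$ and $c=\lceil\ell^{\delta/2}\rceil$. In both cases $T=\ell^{pc}$, and we set $N=\lceil\ell^{(p+9)c/\beta}/T\rceil$. Then $n=TN$ satisfies
\begin{equation}\label{eq:n}
\ell^{(p+9)c}\le n^{\beta}\le2\,\ell^{(p+9)c}.
\end{equation}
In the first case $n$ is polynomial in $\ell$ and $c(p+2)$ is constant. In the second case $\log n=\Theta(\ell^{\delta/2}\log\ell)$ and $\nu c(p+2)=o(1)$. So in both cases \eqref{eq:params} holds for large $\ell$, and both $\tau$ and $2^{\ell}$ are $n^{\omega(1)}$. In particular, the views in Lemma~\ref{lem:hide} are $(n^{\omega(1)},n^{-\omega(1)})$-indistinguishable.

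Draw $\sigma$ uniformly from $[N]^T$ and run $\Pack(c,\sigma)$. To make the points distinct, append to each of them its position in the list, and append a zero to $w$. This defines $(X,h)$. The dimension is $m=m_c+1\le\ell^{p+9}$. In the first case this is at most $n^{1/c}\le n^{\eps}$. In the second it is at most $(\log n)^{2(p+9)/\delta}$. By Lemma~\ref{lem:pack}(a), all entries are at most $2^{L_c}$ in absolute value, and the margin is at least $2^{-2L_c}/m\ge2^{-3L_c}$. Since $3L_c\le n^{\beta}$, the instance has the required coordinates and margin.

\textbf{Query bound.} Consider a polynomial-time learner that makes at most $Q=n^{1-\beta}$ \lab\ queries. We regard its output as one last \eq\ query, which returns \nil\ if the learner succeeds. For each $t\in[T]$ we define a simulation that uses the same coins as the learner and sees only $\view^c_t(\sigma)$:
\begin{itemize}
\item A \lab\ query in blocks $1,\dots,t-1$ is answered correctly. Any other \lab\ query is answered with $+1$.
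\item A query $\eq(g)$ is answered with the first mistake of $g$ in blocks $1,\dots,t-1$. If there is none, the simulation stops, and its \emph{guess} is the first point of block $t$ that $g$ labels negative, if there is one.
\end{itemize}
The simulation also stops if the learner exceeds its time bound or attempts more than $Q$ \lab\ queries. Let $F_t$ be the event that, in this simulation, a \lab\ query hits the needle of one of the blocks $t,\dots,T$, or the guess is the needle of block $t$.

For fixed $\sigma$, a circuit of polynomial size decides $F_t$ from the view. By Lemma~\ref{lem:hide}, $\Pr(F_t)$ changes by at most $n^{-\omega(1)}$ if we run the simulation on the view of $(\sigma_1,\dots,\sigma_{t-1},1,\dots,1)$ instead, while still testing positions against $\sigma$. In that experiment $\sigma_t,\dots,\sigma_T$ are uniform and independent of the simulation, which names at most $Q+1$ positions. By \eqref{eq:n} we have $N=Qn^{\beta}/T\ge Q\ell^{9c}$, and therefore
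\begin{equation}\label{eq:Ft}
\Pr(F_t)\le\frac{Q+1}{N}+n^{-\omega(1)}\le3\,\ell^{-9c}.
\end{equation}

Suppose now that the learner succeeds, that the needle of block $t$ is negative, and that $F_t$ does not occur. We claim that the ordered oracle returns a counterexample in block $t$. All points other than needles are positive, so the simulation answers every \lab\ query correctly. It therefore agrees with the real execution up to the first query $\eq(g)$ in which $g$ is correct on blocks $1,\dots,t-1$. Such a query exists because the learner succeeds. The needle is the only negative point of block $t$, so if $g$ were correct on that block, the guess would be the needle. Hence the first mistake of $g$ lies in block $t$, as claimed.

Let $A$ be the number of negative needles, and let $F$ be the number of events $F_t$ that occur. We have shown that a successful learner receives at least $A-F$ counterexamples. Let $R=T\ell^{-7c}$. By Lemma~\ref{lem:pack}(c) and Chebyshev's inequality, $\Pr(A<R/2)\le4/R$. By \eqref{eq:Ft} and Markov's inequality, $\Pr(F>R/4)\le12\,\ell^{-2c}$. So, with probability $1-o(1)$, the learner either fails or makes at least $R/4$ \eq\ queries. Finally, $\frac{p-7}{p+9}\ge1-\frac\eps2$, so for large $\ell$ \eqref{eq:n} gives
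\[
\frac R4=\frac{\ell^{(p-7)c}}{4}\ge\frac14\Big(\frac{n^{\beta}}{2}\Big)^{1-\eps/2}\ge\frac{n^{\beta-\eps/2}}{8}>n^{\beta-\eps}.
\]
This proves Theorem~\ref{thm:tradeoff} under both assumptions, with the respective bounds on $m$. Theorem~\ref{thm:main} and the rest of Theorem~\ref{thm:polylog} follow by taking $\beta=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:online}]
We turn an online learner into an algorithm that uses the ordered oracle. Draw the learner's coins once, and maintain a prefix of $X$ whose labels are known, initially empty. Run the learner, giving it the true labels on the prefix and telling it afterwards that each of its predictions is correct. If it aborts or exceeds its time bound, complete the predictions arbitrarily. Submit to \eq\ the true labels on the prefix, followed by these predictions. Up to the first wrong prediction this run coincides with the real online execution. So the oracle returns the position of the learner's next mistake, or \nil\ if there is none. Extend the prefix through that position and repeat. This recovers $h$ in polynomial time, with one query more than the number of mistakes. Now apply Theorem~\ref{thm:tradeoff} or Theorem~\ref{thm:polylog}, with $\beta=1$ and with $\eps/2$ in place of $\eps$, to this algorithm stopped after $n^{1-\eps/2}$ queries.
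\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Angluin(1988)]{Angluin88}
D.~Angluin. Queries and concept learning. \emph{Machine Learning}, 2(4), 1988.

\bibitem[Angluin and Kharitonov(1995)]{AK95}
D.~Angluin and M.~Kharitonov. When won't membership queries help? \emph{Journal of Computer and System Sciences}, 50(2), 1995.

\bibitem[Applebaum et~al.(2017)]{AAB17}
B.~Applebaum, J.~Avron, and C.~Brzuska. Arithmetic cryptography. \emph{Journal of the ACM}, 64(2), 2017.

\bibitem[Attias et~al.(2025)]{AHR25}
I.~Attias, S.~Hanneke, and A.~Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. In \emph{NeurIPS}, 2025.

\bibitem[Balcan and Hanneke(2012)]{BH12}
M.-F.~Balcan and S.~Hanneke. Robust interactive learning. In \emph{COLT}, 2012.

\bibitem[Ben-David et~al.(1997)]{BKM97}
S.~Ben-David, E.~Kushilevitz, and Y.~Mansour. Online learning versus offline learning. \emph{Machine Learning}, 29(1), 1997.

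\bibitem[Blum(1994)]{Blum94}
A.~Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. \emph{SIAM Journal on Computing}, 23(5), 1994.

\bibitem[Brakerski et~al.(2012)]{BGV12}
Z.~Brakerski, C.~Gentry, and V.~Vaikuntanathan. (Leveled) fully homomorphic encryption without bootstrapping. In \emph{ITCS}, 2012.

\bibitem[Bressan et~al.(2022)]{BCLPT22}
M.~Bressan, N.~Cesa-Bianchi, S.~Lattanzi, A.~Paudice, and M.~Thiessen. Active learning of classifiers with label and seed queries. arXiv:2209.03996, 2022.

\bibitem[Bun(2020)]{Bun20}
M.~Bun. A computational separation between private learning and online learning. In \emph{NeurIPS}, 2020.

\bibitem[Cesa-Bianchi and Shamir(2011)]{CS11}
N.~Cesa-Bianchi and O.~Shamir. Efficient online learning via randomized rounding. In \emph{NIPS}, 2011.

\bibitem[Clarkson(1995)]{Clarkson95}
K.~L.~Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42(2), 1995.

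\bibitem[Diakonikolas et~al.(2023)]{DTK23}
I.~Diakonikolas, C.~Tzamos, and D.~M.~Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. In \emph{STOC}, 2023.

\bibitem[Gonen et~al.(2013)]{GSS13}
A.~Gonen, S.~Sabato, and S.~Shalev-Shwartz. Efficient active learning of halfspaces: an aggressive approach. \emph{Journal of Machine Learning Research}, 14, 2013.

\bibitem[Hopkins et~al.(2020)]{HKLM20}
M.~Hopkins, D.~M.~Kane, S.~Lovett, and G.~Mahajan. Point location and active learning: learning halfspaces almost optimally. In \emph{FOCS}, 2020.

\bibitem[Ishai et~al.(2009)]{IPS09}
Y.~Ishai, M.~Prabhakaran, and A.~Sahai. Secure arithmetic computation with no honest majority. In \emph{TCC}, 2009.

\bibitem[Jain et~al.(2022)]{JLS22}
A.~Jain, H.~Lin, and A.~Sahai. Indistinguishability obfuscation from LPN over $\F_p$, DLIN, and PRGs in $\mathrm{NC}^0$. In \emph{EUROCRYPT}, 2022.

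\bibitem[Kakade and Kalai(2005)]{KK05}
S.~Kakade and A.~T.~Kalai. From batch to transductive online learning. In \emph{NIPS}, 2005.

\bibitem[Kearns and Valiant(1994)]{KV94}
M.~Kearns and L.~Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. \emph{Journal of the ACM}, 41(1), 1994.

\bibitem[Kontonis et~al.(2024)]{KMT24}
V.~Kontonis, M.~Ma, and C.~Tzamos. Active learning with simple questions. In \emph{COLT}, 2024. arXiv:2405.07937.

\bibitem[Kozlov et~al.(1980)]{KTK80}
M.~K.~Kozlov, S.~P.~Tarasov, and L.~G.~Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Computational Mathematics and Mathematical Physics}, 20(5), 1980.

\bibitem[Littlestone(1988)]{Littlestone88}
N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2(4), 1988.

\bibitem[Maass and Tur\'an(1994)]{MT94}
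W.~Maass and G.~Tur\'an. How fast can a threshold gate learn? In \emph{Computational Learning Theory and Natural Learning Systems}, volume~1. MIT Press, 1994.

\bibitem[OpenAI(2026)]{OpenAI26}
OpenAI. Strongly polynomial linear programming. Preprint, November 2026.

\bibitem[Stockmeyer(1983)]{Stockmeyer83}
L.~Stockmeyer. The complexity of approximate counting. In \emph{STOC}, 1983.

\bibitem[Vapnik(1998)]{Vapnik98}
V.~N.~Vapnik. \emph{Statistical Learning Theory}. Wiley, 1998.

\bibitem[Wu(2026)]{Wu26}
C.~Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757, 2026.

\end{thebibliography}
\end{document}
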